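\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{\LARGE \bf The Optimal Unobservability Index of Sparse Sensor Networks for Parabolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how observable the first $s$ eigenmodes of a parabolic PDE can be made by $p$ fixed point sensors. Let the space dimension be $d\geq2$ and let $s^{1-1/d+\gamma}\leq p\leq s^{1-\gamma}$ for some $\gamma>0$. As $s\to\infty$, the first order unobservability index, minimized over all sensor locations, equals $\exp((c_d+o(1))s/p)$. The constant is explicit and depends only on $d$; for instance $e^{c_2}=3+2\sqrt2$. This is proved for the heat equation on every closed Riemannian manifold and, with Dirichlet conditions, on every bounded Lipschitz domain. It is also proved along every real analytic trajectory of an analytic semilinear equation on a flat torus, and of the periodic two-dimensional Navier--Stokes equations with vorticity sensors. Sensors drawn at random, with no knowledge of the trajectory, attain the optimal exponent.
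\end{abstract}

\section{Introduction}
A sensor network for a distributed system usually has far fewer sensors than there are modes to be estimated. The missing information must come from the time history of each sensor, and extracting it amplifies noise. The unobservability index measures this amplification \cite{krener,kxg}. Kang, Xu, and Giraldo \cite{kxg} defined it for a finite set of modes of a nonlinear PDE and proved that well-posed discretizations compute it consistently. Their purpose was to choose sensor locations by minimizing it, as is done numerically in \cite{kangxu}.

This leaves open what the minimization can achieve. How many modes can $p$ sensors observe at a given noise level? How much is gained by optimizing the locations? Does the answer depend on the nominal trajectory, which is unknown when the network is built?

Earlier work gives partial answers for linear time-invariant systems. Gramians with few outputs are known to be exponentially ill-conditioned under various spectral assumptions \cite{beckermann,mullhaupt,olshevsky}. These bounds are one-sided. Exact exponential rates, given by logarithmic potentials, are known for Vandermonde matrices \cite{shah}, which correspond to a single output. The exchange of spatial for temporal samples of the heat flow was introduced in \cite{lu}. The closest work to ours is \cite{aldroubi}, on the real line. For a grid that undersamples by a factor $m$, and away from certain blind frequencies, it places the logarithm of the noise amplification between quantities of order $m/\log m$ and $m^2\log m$. For sensors occupying subdomains, an optimal design problem is solved in \cite{privat} after the Gramian has been replaced by its diagonal. We know of no earlier matching bounds for point sensors in several dimensions, even for the heat equation.

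In this paper we find the exponential rate of the optimal index, for infinitesimal perturbations, in the range $s^{1-1/d+\gamma}\leq p\leq s^{1-\gamma}$. For the equations listed in the abstract the rate depends on neither the geometry, the nonlinearity, nor the trajectory. Section \ref{sec2} illustrates the difficulties. The index and the class of equations are defined in Section \ref{sec3}, and the main theorem is stated in Section \ref{sec4}. The lower bound, valid for all sensor locations, is proved in Section \ref{sec5}. In Section \ref{sec6} we show that, for incoherent random matrices of any rank, an oversampling factor just above one can replace the logarithmic factor required by the matrix Chernoff bound. This leads to the upper bound in Section \ref{sec7}. Examples are given in Section \ref{sec8}.

\section{Some issues on sensor placement}
\label{sec2}
Consider the heat equation on the torus $(\R/2\pi\mathbb{Z})^2$, with sensors on a regular $N\times N$ grid through the origin. The solution $e^{-N^2t}\sin(Nx_1)$ vanishes at every sensor. The index is therefore infinite as soon as this mode is to be estimated. Spreading the sensors evenly is not enough, as was noted in \cite{lu}.

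Next, consider the heat equation on the sphere $S^d$. The highest eigenspace among the first $s$ modes has dimension of order $s^{1-1/d}$. If $p$ is smaller than this dimension, some eigenfunction vanishes at all the sensors, wherever they are. So the exponent $1-1/d$ cannot be lowered in a theorem that holds for every geometry.

Finally, the linearization of a nonlinear equation has time-dependent coefficients. At high frequencies they perturb the heat equation by a polynomially small amount, while the smallest eigenvalue of the Gramian is exponentially small. Ordinary perturbation theory says nothing about this eigenvalue, and the algebraic Lyapunov equation behind the usual bounds is not available.

\section{The index of a sensor network}
\label{sec3}
Let $d\geq2$. Let $\Omega$ be a closed, connected, smooth Riemannian manifold of dimension $d$, or a bounded Lipschitz domain in $\R^d$ with the Dirichlet condition. Integrals over $\Omega$ use the volume measure divided by the total volume $|\Omega|$, and $\|\cdot\|$ is the $L^2$ norm or an operator norm. Let $P=\sqrt{-\Delta}$, with a real orthonormal basis of eigenfunctions $P\phi_k=\omega_k\phi_k$. The space for estimation is
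$$W=\mathrm{span}\{\phi_k:\omega_k\leq\Lambda\},\qquad s=\dim W.$$
A network $X=(x_1,\dots,x_p)\in\Omega^p$ produces the output
$$y_u(t)=(u(x_1,t),\dots,u(x_p,t)),\qquad \|y_u\|_Y^2=\sum_{j=1}^p\int_0^T|u(x_j,t)|^2dt.$$
Consider an equation whose linearization along a nominal trajectory $u$ is
\begin{equation}\label{lin}
w_t=\Delta w+L(t)w,\qquad 0\leq t\leq T.
\end{equation}

\begin{definition}
The first order unobservability index is
$$\calI(X,L)=\sup\left\{\frac{\|w(0)\|}{\|y_w\|_Y}:\ w \mbox{ solves (\ref{lin})},\ 0\neq w(0)\in W\right\}.$$
\end{definition}

\noindent{\bf Remark}. The index of \cite{kxg} is $\rho/\epsilon$, where $\epsilon$ is the least value of $\|y_{\hat u}-y_u\|_Y$ over trajectories with $\hat u(0)-u(0)\in W$ of norm $\rho$. If the output is differentiable with respect to the initial value, then $\rho/\epsilon\to\calI$ as $\rho\to0$. Thus $\calI$ is the number approximated by the empirical Gramian. We do not require $u(0)\in W$. We use complex scalars, which does not change $\calI$ for a real equation.
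\medskip

Let $\Pi_j$, $j=0,1,\dots$, be the spectral projection of $P$ for the interval $[j,j+1)$.

\begin{definition}
Given $C_0,\alpha,T>0$, the class $\calL$ consists of the operators $L(t)$, defined for $t\in[0,T]$ and for complex $|t|<\alpha$, whose blocks $\Pi_jL(t)\Pi_k$ are continuous in $t$, are holomorphic in $|t|<\alpha$, and satisfy
\begin{equation}\label{band}
\|\Pi_jL(t)\Pi_k\|\leq C_0(1+k)e^{-\alpha|j-k|}.
\end{equation}
\end{definition}

The heat equation is the case $L=0$. On a flat torus, (\ref{band}) holds for first order operators with analytic coefficients (Section \ref{sec8}).

\section{The optimal index}
\label{sec4}
Let $d\mu(a)=\mu'(a)\,da$ with $\mu'(a)=\frac d2a^{d/2-1}$ for $a\geq0$. Define
$$U(z)=\int_0^1\log\left|\frac{z+a}{z-a}\right|d\mu(a),\qquad c_d=\max_{0\leq z\leq1}U(z).$$
Put $\delta(x)=1$ on a closed manifold and $\delta(x)=\max\{\mathrm{dist}(x,\partial\Omega),1/\Lambda\}$ in a domain. For $\gamma>0$, let $\varrho(x)$ be the probability density proportional to $1+s^{-\gamma/2}/\delta(x)$. On a closed manifold it is uniform. In a domain it gives a small additional weight to the boundary layer.

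\begin{theorem}\label{main}
(Optimal index) Fix $\Omega$, the class $\calL$, and $\gamma,\epsilon_0>0$. Let $\Lambda\to\infty$ and let $p=p(\Lambda)$ satisfy
\begin{equation}\label{range}
s^{1-1/d+\gamma}\leq p\leq s^{1-\gamma}.
\end{equation}
\begin{itemize}
\item[(i)] For large $\Lambda$, every $X\in\Omega^p$ and every $L\in\calL$ satisfy
$$\log\calI(X,L)\geq(c_d-\epsilon_0)\,s/p.$$
\item[(ii)] Let $x_1,\dots,x_p$ be independent with density $\varrho$. With probability tending to one,
$$\log\calI(X,L)\leq(c_d+\epsilon_0)\,s/p\quad\mbox{for all }L\in\calL.$$
\end{itemize}
Consequently $\inf_X\calI(X,L)=\exp((c_d+o(1))s/p)$, uniformly for $L\in\calL$.
\end{theorem}

In the proof we fix $\sigma\in(0,1/4)$, take $\Lambda$ large, and let $\sigma\to0$ at the end. Positive constants $c,C$ may depend on $\sigma$ and the fixed data, but not on $\Lambda,p,X$, or $L\in\calL$. We write
$$n=\frac sp,\qquad h=s^{-\gamma/2},\qquad K=\left\lceil\frac n{\sqrt{\log s}}\right\rceil,\qquad t_1=\frac{n\log s}{\Lambda^2},$$
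$$A=-\Delta/\Lambda^2,\qquad a_k=\omega_k^2/\Lambda^2,\qquad W'=\mathrm{span}\{\phi_k:a_k\leq1+\sigma\}.$$
Since $s$ is comparable to $\Lambda^d$, condition (\ref{range}) gives
\begin{equation}\label{scales}
h^{-2}\leq n\leq Ch^2\Lambda.
\end{equation}
A quantity is called {\it negligible} if it is $O(e^{-Nn})$ for every fixed $N$. Examples are $e^{-c\Lambda}$, $e^{-c\Lambda^2t_1}$, $(C\Lambda t_1)^K$, and their products with powers of $s$. From $x^l\leq l!\,e^x$ and $K=o(\Lambda)$ we also have
\begin{equation}\label{poly}
\sum_{l=0}^K(C\Lambda t)^l\leq2e^{\sigma\Lambda^2t/2}\qquad(t\geq0).
\end{equation}
The diagonal bound for the heat kernel implies
\begin{equation}\label{sup}
\|v\|_\infty\leq C(1+\omega)^{d/2}\|v\|\quad\mbox{for }v\in\mathrm{span}\{\phi_k:\omega_k\leq\omega\}.
\end{equation}

Both parts of the theorem use the next two lemmas. The first is classical. Let $J(t)$ be the mean of $e^{itv_1}$ over the unit sphere of $\R^d$, so that $|J(t)|\leq\min\{1,C|t|^{-1/2}\}$. Let $s_0=(2\pi)^{-d}|B_1||\Omega|\Lambda^d$, where $B_1$ is the unit ball.

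\begin{lemma}\label{weyl}
Let $x,y\in\Omega$ be at distance $r$ (the Euclidean distance in a domain). For $0\leq b\leq2$,
$$\left|\frac1{s_0}\sum_{a_k\leq b}\phi_k(x)\phi_k(y)-\int_0^bJ(\Lambda r\sqrt a)\,d\mu(a)\right|\leq\frac C{\Lambda\min\{\delta(x),\delta(y)\}}.$$
\end{lemma}

{\it Proof}. On a closed manifold this is H\"ormander's pointwise Weyl law \cite{hormander}. See \cite{canzani} for its form with the geodesic distance. When $r$ is bounded below, both terms on the left are $O(1/\Lambda)$.

For a domain we recall the Tauberian argument (cf.\ \cite{safarov}). Put $\delta=\min\{\delta(x),\delta(y)\}$. If $\delta=1/\Lambda$, use (\ref{sup}). Otherwise let $E(\omega)=\sum_{\omega_k\leq\omega}\phi_k(x)\phi_k(y)$, extended as an odd function. Let $E_0$ be $|\Omega|$ times the corresponding kernel of $\R^d$. The Fourier transforms of $dE$ and $dE_0$ are wave kernels, and they agree for $|t|<\delta$ by finite speed of propagation. Take an even Schwartz function $\psi\geq0$ of integral one, positive on $[-1,1]$, with Fourier transform supported in $(-1,1)$. Then $E$ and $E_0$ have the same convolution with $\delta\psi(\delta\,\cdot)$. For $x=y$ the function $E$ is increasing, so its increment over $[\omega,\omega+1/\delta]$ is at most $C\delta^{-1}(|\omega|+1/\delta)^{d-1}$. By the Cauchy--Schwarz inequality the same bound holds for its variation when $x\neq y$, and it holds for $E_0$. Hence $E$ and $E_0$ differ from their common convolution by at most $C\Lambda^{d-1}/\delta$ for $|\omega|\leq2\Lambda$. $\square$
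\medskip

Because $\int_\Omega\delta^{-1}\leq C\log\Lambda$, integration over $x=y$ shows that $s/s_0\to1$ and that the numbers $a_k$ are asymptotically distributed according to $s\mu$.

Let $\Pi'$ be the orthogonal projection onto $W'$. Let $\calS(t)$ be the solution operator of the Galerkin system $v_t=\Delta v+\Pi'L(t)v$ in $W'$.

\begin{lemma}\label{expand}
\begin{itemize}
\item[(a)] Let $w$ solve (\ref{lin}) with $w(0)\in W$ and $\|w(0)\|=1$. Then $\|w(t)-\calS(t)w(0)\|_\infty$ is negligible, uniformly on $[0,T]$. If $w(0)$ contains only modes with $a_k\geq\sigma$, then $\|w(t)\|_\infty$ is negligible, uniformly on $[t_1,T]$.
\item[(b)] For $|t|\leq c/\Lambda$ we have $e^{-t\Delta}\calS(t)=\sum_{l\geq0}Q_lt^l$ with $Q_0=I$. For every real function $\psi$ with Lipschitz constant at most $\alpha/4$,
$$\|e^{\psi(P)}Q_le^{-\psi(P)}\|\leq(C\Lambda)^l.$$
\item[(c)] For $|t|\leq c/\Lambda$ and $\phi_k\in W$ we have $e^{\omega_k^2t}\calS(t)\phi_k=\sum_{l\geq0}q_{k,l}t^l$ with $\|q_{k,l}\|\leq(C\Lambda)^l$.
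\end{itemize}
\end{lemma}

{\it Proof}. Let $\psi$ be a bounded complex function with Lipschitz constant at most $\alpha/2$. By (\ref{band}) and Schur's test,
\begin{equation}\label{conj}
\|e^{\psi(P)}L(t)e^{-\psi(P)}v\|\leq C\|(1+P)v\|.
\end{equation}
Therefore $v=e^{\psi(P)}w$ satisfies
\begin{equation}\label{energy}
\frac d{dt}\|v\|^2\leq-\|Pv\|^2+C\|v\|^2.
\end{equation}
The same holds for the Galerkin system.

Apply (\ref{energy}) to bounded truncations of $\psi(\omega)=\frac\alpha2(\omega-\Lambda)_+$. We get $\|e^{\psi(P)}w(t)\|\leq C$. So $(I-\Pi')w$ is $O(e^{-c\Lambda})$ in $H^1$ and, by (\ref{sup}), in $L^\infty$. The function $\Pi'w$ solves the Galerkin system with the forcing $\Pi'L(I-\Pi')w$, and Duhamel's formula gives the first claim in (a). For the second, take $\psi(\omega)=\frac\alpha2(\sqrt\sigma\Lambda-\omega)_+$. This shows that the part of $w$ with $a_k<\sigma/2$ is $O(e^{-c\Lambda})$. Hence $\|Pw\|^2\geq\frac12\sigma\Lambda^2(\|w\|^2-Ce^{-c\Lambda})$. Now (\ref{energy}) with $\psi=0$ gives $\|w(t)\|\leq e^{-c\Lambda^2t}+Ce^{-c\Lambda}$, and we apply (\ref{sup}) to $\Pi'w$.

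For complex $|t|\leq c/\Lambda$ with $c$ small, $\omega\mapsto t\omega^2$ has Lipschitz constant at most $\alpha/4$ on $[0,2\Lambda]$. The matrix $Q(t)=e^{-t\Delta}\calS(t)$ solves $Q'=e^{tP^2}\Pi'Le^{-tP^2}Q$. By (\ref{conj}), for $\psi$ as in (b),
$$\|e^{\psi(P)}Q(t)e^{-\psi(P)}\|\leq e^{C\Lambda|t|}\leq C.$$
Cauchy's estimates give (b). For $\psi(\omega)=\frac\alpha4|\omega-\omega_k|$ we have $|e^{t(\omega_k^2-\omega^2)}|\leq e^{\psi(\omega)}$ on $[0,2\Lambda]$. Thus $\|e^{\omega_k^2t}\calS(t)\phi_k\|\leq\|e^{\psi(P)}Q(t)\phi_k\|\leq C$, which gives (c). $\square$

\section{A bound for all sensor locations}
\label{sec5}
By Lemma \ref{expand}, the output of a high mode is, up to a negligible error, an exponential times a vector polynomial of degree $K=o(n)$. The next lemma shows that such polynomial factors cannot lower the exponent below $c_d$, whatever their coefficients are.

\begin{lemma}\label{volume}
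Let $y_k(r)=\pi_k(r)e^{-a_kr}$, $k=1,\dots,N$, where $a_k>0$ and $\pi_k$ is a $\C^p$-valued polynomial of degree at most $K$. Define $\mathcal O:\C^N\to L^2(0,\infty;\C^p)$ by $\mathcal Ov=\sum v_ky_k$, and let $\epsilon$ be its least singular value. For nonreal $z$ with $\re z>0$ put
$$\zeta_k=\frac{a_k-z}{a_k+\bar z},\qquad\zeta_*=\min_k|\zeta_k|.$$
Then, for every integer $M>K$ with $pM<N$ and every $R\geq2$,
$$\epsilon\leq\|\mathcal O\|\,\sqrt N\,\zeta_*^{-M}\left(e^{3/R}R^{K/M}\right)^{N/p}\prod_{k=1}^N|\zeta_k|^{(1-K/M)/p}.$$
\end{lemma}

{\it Proof}. We may assume $\epsilon>0$. Define
$$(\Sigma y)(r)=y(r)-2\re z\int_0^\infty e^{-\bar zr'}y(r+r')\,dr'.$$
Under the Laplace transform, $\Sigma^*$ is multiplication by one Blaschke factor in the Hardy space of $\C^p$-valued functions. So $\|\Sigma\|=1$, and $I-\Sigma^{*M}\Sigma^M$ is an orthogonal projection of rank $q=pM$. The operator $\Sigma-\zeta_k$ lowers the degree of the polynomial in $y_k$. Therefore, for $\zeta\in\C$,
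\begin{equation}\label{binom}
(\Sigma-\zeta)^My_k=\sum_{l=0}^K\binom Ml(\zeta_k-\zeta)^{M-l}(\Sigma-\zeta_k)^ly_k.
\end{equation}

Write $\vol$ for the square root of a Gram determinant, which is the norm of an exterior product. Let $V=\vol(y_1,\dots,y_N)$, and let $H$ be a set of $N-q$ indices. Each $y_k$ is at distance at least $\epsilon$ from the span of the others, so $\vol(y_k:k\in H)\leq V\epsilon^{-q}$. By (\ref{binom}),
$$\Phi_H(\zeta)=\bigwedge_{k\in H}\frac{(\Sigma-\zeta)^My_k}{(\zeta_k-\zeta)^{M-K}}$$
is a polynomial in $\zeta$. On $|\zeta|=R$ we have $\|\Sigma-\zeta\|\leq R+1$ and $|\zeta_k-\zeta|\geq R-1$. Hence $\|\Phi_H(\zeta)\|\leq e^{3MN/R}R^{KN}V\epsilon^{-q}$ there. By the maximum principle this bound holds at $\zeta=0$, and it follows that
\begin{equation}\label{volup}
\vol(\Sigma^My_k:k\in H)\leq e^{3MN/R}R^{KN}V\epsilon^{-q}\,\zeta_*^{-qM}\prod_{k=1}^N|\zeta_k|^{M-K}.
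\end{equation}

On the other hand, the Gram matrix $G$ of the vectors $\Sigma^My_k$ differs from $\mathcal O^*\mathcal O$ by a matrix of rank at most $q$. By interlacing, the product of the $N-q$ largest eigenvalues of $G$ is at least $V^2\|\mathcal O\|^{-2q}$. This product is at most the sum of the principal minors of $G$ of order $N-q$, and there are at most $N^q$ such minors. So some $H$ satisfies
$$\vol(\Sigma^My_k:k\in H)\geq N^{-q/2}V\|\mathcal O\|^{-q}.$$
Compare this with (\ref{volup}) and take $q$th roots. $\square$
\medskip

{\it Proof of Theorem \ref{main}(i)}. We use the $N$ modes with $\sigma\leq a_k\leq1$ and the time variable $r=\Lambda^2t$. Let the $j$th component of $\pi_k(r)$ be
$$\sum_{l=0}^Kq_{k,l}(x_j)(r/\Lambda^2)^l.$$
By (\ref{poly}) and (\ref{sup}), $\|\mathcal O\|\leq s^C$. Choose a unit vector $v$ with $\|\mathcal Ov\|=\epsilon$, and let $w(0)=\sum v_k\phi_k$. By Lemma \ref{expand}(a) and (c), $y_w(t)-(\mathcal Ov)(\Lambda^2t)$ is negligible on $[0,t_1]$, and $y_w(t)$ is negligible on $[t_1,T]$. Thus $1/\calI(X,L)$ is at most $\epsilon$ plus a negligible quantity.

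Let $a_*\in(0,1]$ be a point with $U(a_*)=c_d$. Apply Lemma \ref{volume} with
$$z=a_*+i\sigma,\qquad M=\lceil\sqrt{nK}\,\rceil,\qquad R=M/K.$$
Then $\zeta_*\geq\sigma/3$, $M=o(n)$, $R\to\infty$, and $\log s=o(n)$. The asymptotic distribution of the $a_k$ gives
$$\frac1n\log\calI(X,L)\geq\int_\sigma^1\log\left|\frac{a+z}{a-z}\right|d\mu(a)-o(1),$$
uniformly in $X$ and $L$. The integral tends to $c_d$ as $\sigma\to0$. $\square$

\section{Random sensors}
\label{sec6}
Each sensor contributes a positive semidefinite matrix of high rank to a Gramian. We recall the matrix Chernoff bounds \cite{tropp}. Let $G$ be a sum of independent positive semidefinite matrices of size $N$ and norm at most $R$, and let $m_-I\leq\E G\leq m_+I$. Then
$$\Prob\{\lambda_{\min}(G)\leq(1-t)m_-\}\leq Ne^{-t^2m_-/(2R)}\qquad(0<t<1),$$
$$\Prob\{\lambda_{\max}(G)\geq(1+t)m_+\}\leq Ne^{-\min\{t,t^2\}m_+/(3R)}\qquad(t>0).$$
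The first bound needs $m_-/R$ to be at least of order $\log N$. This would cost a factor $\log s$ in the exponent of the index. To reach $c_d$ we need every ratio greater than one.

\begin{theorem}\label{random}
Fix $\lambda>1$ and $D\geq1$, and let $\kappa\to0$. Let $Z,Z_1,\dots,Z_p$ be independent, identically distributed, positive semidefinite matrices of size at most $\kappa^{-D}$, where $\kappa^{-1}\leq p\leq\kappa^{-D}$. Suppose that $\|Z\|\leq1$, that $p\,\E Z=\lambda I$, and that for every value $Z_0$ of $Z$
\begin{equation}\label{incoh}
\Prob\{\|Z^{1/2}Z_0^{1/2}\|>\kappa\}\leq\kappa/p.
\end{equation}
Put $\ell=\log(1/\kappa)$. Then, with probability tending to one,
$$c\,\ell^{-3}I\leq Z_1+\dots+Z_p\leq C\ell I,$$
where $c,C>0$ depend only on $\lambda$ and $D$.
\end{theorem}

For matrices of rank one, the limiting spectral distribution of such sums is studied in \cite{kunisky} under a stronger incoherence assumption. Our proof adds the matrices one at a time while moving a spectral shift, in the spirit of the barrier method \cite{bss} and of random characteristics \cite{soosten}. It uses the noncommutative Burkholder inequality of Junge and Xu \cite{junge}. For $2\leq q<\infty$ and martingale differences $Y_j$ in a noncommutative $L^q$ space, this inequality states that
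\begin{equation}\label{jx}
\Big\|\sum Y_j\Big\|_q^2\leq C_q\left[\Big(\sum\|Y_j\|_q^q\Big)^{2/q}+\Big\|\sum\E_{j-1}Y_jY_j^*\Big\|_{q/2}+\Big\|\sum\E_{j-1}Y_j^*Y_j\Big\|_{q/2}\right].
\end{equation}

{\it Proof of Theorem \ref{random}}. The notation of this proof is local to it. The upper bound is a Chernoff bound. We prove the lower bound in five steps.
\medskip

{\it Step 1. Reduction to a finite family.} Draw $N=\lceil p^2\kappa^{-3}\rceil$ independent copies of $Z$. Denote them by $Z(x)$, $x=1,\dots,N$, and put $V_x=Z(x)^{1/2}$. Call $x$ and $y$ neighbors, written $x\sim y$, if $\|V_xV_y\|>\kappa$. By the Chernoff bounds and (\ref{incoh}), with probability tending to one,
$$(1-\kappa)\lambda I\leq\frac pN\sum_xZ(x)\leq(1+\kappa)\lambda I$$
and every $x$ has at most $3\kappa N/p$ neighbors. Let $z_1,\dots,z_p$ be independent uniform indices. They are distinct with probability at least $1-\kappa^3$, and conditionally on that event the $Z(z_j)$ have the joint law of the $Z_j$. It therefore suffices to fix a family with the two properties above and to bound $G_p$ from below, where $G_j=\sum_{i\leq j}Z(z_i)$.
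\medskip

{\it Step 2. A martingale that dominates the resolvent.} Fix $\beta\in(1/\lambda,1)$. Put
$$b=\frac{\beta\lambda(1+\kappa)}p,\qquad\eta=\ell^{-2},\qquad\eta_j=1-jb,\qquad J=\left\lfloor\frac{1-\eta}b\right\rfloor.$$
Then $b\leq C\kappa$, $\eta\leq\eta_J\leq2\eta$, and $p-J\geq cp$. Let $A_j$ be the set of indices with no neighbor among $z_1,\dots,z_j$. Let $S_j=N^{-1}\sum_{z\in A_j}Z(z)$, so that $\beta S_j\leq bI$. Define $R_0=I$ and
$$R_{j+1}=R_j-\beta R_j\left(Z(z_{j+1})\mathbf 1_{z_{j+1}\in A_j}-S_j\right)R_j,\qquad M_j(x,y)=V_xR_jV_y.$$
Let $j_*$ be the first $j\leq J$ such that $\|M_j(x,y)-V_xV_y\|>\sqrt\kappa$ for some $x,y\in A_j$. Put $j_*=\infty$ if there is none. We claim that, for $j\leq\min\{j_*,J\}$,
\begin{equation}\label{resolvent}
0<R_j\leq\eta_j^{-1}I,\qquad R_j^{-1}\leq I+CG_j-(1-Cb/\eta)\,\beta\sum_{i<j}S_i.
\end{equation}
Suppose this holds for some $j<\min\{j_*,J\}$. Write $R_{j+1}=R_j^{1/2}(I-E+F)R_j^{1/2}$, where
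$$E=\beta R_j^{1/2}Z(z_{j+1})R_j^{1/2}\,\mathbf 1_{z_{j+1}\in A_j},\qquad F=\beta R_j^{1/2}S_jR_j^{1/2}.$$
Both matrices are positive semidefinite, and $\|F\|\leq b/\eta$. Because $j<j_*$, we have $\|E\|\leq\beta(1+\sqrt\kappa)\leq(1+\beta)/2$. Hence $0<R_{j+1}\leq R_j+bR_j^2\leq\eta_{j+1}^{-1}I$. From $(1+t)^{-1}=1-t+t^2/(1+t)$ and $(F-E)^2\leq2E^2+2F^2$ we obtain
$$(I-E+F)^{-1}\leq I+CE-(1-Cb/\eta)F,$$
with $C$ depending only on $\beta$. This proves (\ref{resolvent}) by induction.
\medskip

{\it Step 3. The probability that $j_*\leq J$ tends to zero.} Set
$$\Gamma_j(x,y;z)=M_j(x,z)M_j(z,y)$$
if $j<j_*$, if $x,y,z\in A_j$, and if $z$ is a neighbor of neither $x$ nor $y$. Set $\Gamma_j=0$ otherwise. Then $\|\Gamma_j\|\leq(\kappa+\sqrt\kappa)^2\leq4\kappa$. Define a martingale by
$$Y_{j+1}(x,y)=-\beta\Big(\Gamma_j(x,y;z_{j+1})-\frac1N\sum_z\Gamma_j(x,y;z)\Big),\qquad H_k=\sum_{j=1}^kY_j.$$
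Let $k\leq\min\{j_*,J\}$ and $x,y\in A_k$. None of $z_1,\dots,z_k$ is a neighbor of $x$ or $y$. For $j<k$, the increment $M_{j+1}(x,y)-M_j(x,y)$ therefore differs from $Y_{j+1}(x,y)$ only by the terms $\beta N^{-1}M_j(x,z)M_j(z,y)$ in which $z\in A_j$ is a neighbor of $x$ or $y$. There are at most $6\kappa N/p$ of them, each of norm at most $4/N$. Thus
\begin{equation}\label{drift}
\|M_k(x,y)-V_xV_y-H_k(x,y)\|\leq24\kappa.
\end{equation}

For a random array of matrices put $\|H\|_q^q=\E\sum_{x,y}\mathrm{tr}\,|H(x,y)|^q$. Fix $q\geq4$, depending only on $D$, such that $(pN^2\kappa^{-D})^{1/q}\leq\kappa^{-1/8}$. The first term on the right of (\ref{jx}) is then at most $C\kappa^{7/4}$.

To estimate the second term, let $F_j(z,y)=M_j(z,y)M_j(z,y)^*$ if $j<j_*$, $z,y\in A_j$, and $z\not\sim y$. Let $F_j(z,y)=0$ otherwise. By (\ref{drift}), $F_j\leq2H_jH_j^*+C\kappa^2I$ at each pair, so
$$\|F_j\|_{q/2}\leq2\|H_j\|_q^2+C\kappa^{7/4}.$$
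For a matrix-valued function $F(z)$ define
$$(\Psi_jF)(x)=\mathbf 1_{j<j_*}\,\mathbf 1_{x\in A_j}\,\frac1N\sum_{z\in A_j}M_j(x,z)F(z)M_j(z,x).$$
A variance is at most a second moment, so
$$\E_j\big[Y_{j+1}(x,y)Y_{j+1}(x,y)^*\big]\leq\big(\Psi_jF_j(\cdot,y)\big)(x).$$
The map $\Psi_j$ is completely positive. Where it does not vanish,
$$(\Psi_jI)(x)=V_xR_jS_jR_jV_x\leq\frac b{\beta\eta_j}M_j(x,x)\leq\frac{Cb}{\eta_j}I.$$
So $\Psi_j$ has norm at most $Cb/\eta_j$ for the norm $\max_z\|F(z)\|$. It is symmetric for the pairing $\sum_z\mathrm{tr}\,F(z)F'(z)$, so the same bound holds for the trace norm. By interpolation it holds for the exponent $q/2$. Apply this for each $y$ and each outcome to get
$$\|\E_jY_{j+1}Y_{j+1}^*\|_{q/2}\leq\frac{Cb}{\eta_j}\left(\|H_j\|_q^2+\kappa^{7/4}\right).$$
The third term in (\ref{jx}) is treated in the same way, because $Y_j(x,y)^*=Y_j(y,x)$. Hence
$$\|H_k\|_q^2\leq C\kappa^{7/4}+C\sum_{j<k}\frac b{\eta_j}\left(\|H_j\|_q^2+\kappa^{7/4}\right)\qquad(k\leq J).$$
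Since $\sum_{j<J}b/\eta_j\leq\log(1/\eta)$, Gronwall's inequality gives $\|H_J\|_q\leq C\ell^C\kappa^{7/8}$. If $j_*\leq J$, then $H_J=H_{j_*}$, and (\ref{drift}) shows that some $\|H_J(x,y)\|$ is at least $\sqrt\kappa/2$. By Markov's inequality this has probability at most $(C\ell^C\kappa^{3/8})^q$, which tends to zero.
\medskip

{\it Step 4. The weakly observed subspace.} We have
$$\frac1N\sum_{x\notin A_J}Z(x)\leq\sum_{j\leq J}\frac1N\sum_{x\sim z_j}Z(x).$$
The $J$ terms on the right are independent. Each has norm at most $3\kappa/p$ and mean at most $C\kappa p^{-2}I$. By the Chernoff bound their sum is at most $C\kappa\ell p^{-1}I$ with probability tending to one. Assume that this holds and that $j_*=\infty$. Then $\beta S_j\geq(1-C\kappa\ell)bI$ for all $j\leq J$. Since $Jb\geq1-2\eta$, (\ref{resolvent}) gives
$$R_J^{-1}\leq3\eta I+CG_J.$$
Let $\Pi$ be the spectral projection of $G_J$ for $[0,\eta]$. It follows that $\Pi\leq C\eta R_J$. Therefore
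\begin{equation}\label{lev}
\|\Pi Z(x)\Pi\|=\|V_x\Pi V_x\|\leq C\eta\qquad(x\in A_J).
\end{equation}

{\it Step 5. The remaining matrices.} Condition on $z_1,\dots,z_J$, and let
$$G'=\sum_{j>J}Z(z_j)\mathbf 1_{z_j\in A_J}.$$
Its mean $(p-J)S_J$ lies between $cI$ and $CI$. By (\ref{lev}) and the Chernoff bound on the range of $\Pi$, we have $\Pi G'\Pi\geq c\Pi$ except with probability $\kappa^{-D}e^{-c\ell^2}$. Also $\|G'\|\leq C\ell$ with probability tending to one. On these events every vector $v$ satisfies
$$\|v-\Pi v\|^2\leq\ell^2\langle G_Jv,v\rangle,\qquad c\|\Pi v\|^2\leq2\langle G'v,v\rangle+C\ell\|v-\Pi v\|^2.$$
Since $G_J+G'\leq G_p$, we conclude that $\|v\|^2\leq C\ell^3\langle G_pv,v\rangle$. $\square$
\medskip

We apply Theorem \ref{random} to an auxiliary unitary group. Fix a real polynomial $\nu_0$ with $\mu'(|a|)\leq\nu_0(a)\leq\mu'(|a|)+\sigma$ on $[-2,2]$. For $a>-h$ put
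$$\nu(a)=\nu_0(a)+\frac\sigma{\sqrt{a+h}},\qquad\theta(a)=\int_{-h}^a\nu,$$
and let $\tau=(1+\sigma)n$. The second term of $\nu$ oversamples the low frequencies, at which nearby sensors are strongly correlated. For a family $v_\xi\in W'$, $|\xi|\leq\tau/2$, define the seminorm
$$\tn{v_\xi}^2=\sum_{j=1}^p\frac1{\tau\varrho(x_j)}\int_{-\tau/2}^{\tau/2}|v_\xi(x_j)|^2d\xi.$$
Note that $\varrho=(1+o(1))(1+h/\delta)\geq1/2$.

\begin{lemma}\label{sample}
Let $x_1,\dots,x_p$ be independent with density $\varrho$. With probability tending to one, every $v\in W'$ satisfies
\begin{equation}\label{frame}
\frac p{\log^4s}\,\|v\|^2\leq\tn{e^{2\pi i\xi\theta(A)}v}^2\leq Cp\log s\,\|v\|^2.
\end{equation}
\end{lemma}

{\it Proof}. For $g\in L^2(-\tau/2,\tau/2)$ let $\hat g(\theta)=\int g(\xi)e^{-2\pi i\xi\theta}d\xi$. Define
$$\mathcal V_xg=\sum_{a_k\leq1+\sigma}\hat g(\theta(a_k))\phi_k(x)\phi_k,\qquad Z_x=\frac{\mathcal V_x\mathcal V_x^*}{(1+\sigma/2)\,s\,\varrho(x)}.$$
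Then $(\mathcal V_x^*v)(\xi)=(e^{2\pi i\xi\theta(A)}v)(x)$ and $\int_\Omega\mathcal V_x\mathcal V_x^*\,dx=\tau I$. With $\lambda=(1+\sigma)/(1+\sigma/2)>1$, this gives
$$p\,\E Z_x=\lambda I,\qquad\sum_j\langle Z_{x_j}v,v\rangle=\frac\lambda p\,\tn{e^{2\pi i\xi\theta(A)}v}^2.$$

Let $g_1,g_2$ be unit vectors and let $f=(\hat g_1\overline{\hat g_2})\circ\theta$. By the Cauchy--Schwarz inequality and Plancherel's theorem, $|f|\leq\tau$, the variation of $f$ is at most $2\pi\tau$, and $\int|f|\nu\,da\leq1$. We have $\langle\mathcal V_xg_1,\mathcal V_yg_2\rangle=\sum_{a_k\leq1+\sigma}f(a_k)\phi_k(x)\phi_k(y)$. Summation by parts, Lemma \ref{weyl}, and (\ref{scales}) yield
\begin{equation}\label{overlap}
\frac{\|\mathcal V_y^*\mathcal V_x\|}{s_0}\leq\sup_{0\leq a\leq1+\sigma}\frac{\mu'(a)|J(\Lambda r\sqrt a)|}{\nu(a)}+\frac{Ch^2}{\min\{\delta(x),\delta(y)\}},
\end{equation}
where $r$ is the distance between $x$ and $y$. The supremum is at most $1$. Since $1/\nu\leq(\sqrt a+\sqrt h)/\sigma$, it is also at most $C(\sqrt h+(\Lambda r)^{-1/2})$.

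Taking $x=y$, we find that $\|Z_x\|\leq1$ for large $\Lambda$, and that $\|Z_x\|\leq C\sqrt h$ if $\delta(x)<h^{3/2}$. Hence $\|Z_x^{1/2}Z_y^{1/2}\|\leq Ch^{1/4}$ if $\delta(x)$ or $\delta(y)$ is less than $h^{3/2}$. If both are at least $h^{3/2}$ and $r\geq r_0=n^{1/(2d)}/\Lambda$, then the polar decomposition and (\ref{overlap}) give
$$\|Z_x^{1/2}Z_y^{1/2}\|\leq C\|\mathcal V_y^*\mathcal V_x\|/s\leq C(\sqrt h+n^{-1/(4d)}).$$
For fixed $x$, the remaining points $y$ lie within distance $r_0$ of $x$ and have $\varrho(y)\leq Ch^{-1/2}$. Their probability is at most
$$Cr_0^dh^{-1/2}\leq\frac C{p\sqrt{nh}}\leq\frac{C\sqrt h}p.$$
Thus Theorem \ref{random} applies with $\kappa=s^{-\gamma/(5d)}$. $\square$

\section{Estimation from the sensor data}
\label{sec7}
The group $e^{2\pi i\xi\theta(A)}$ is not what the sensors measure. We reconstruct it, with an exponential weight, by integrating their data against suitable functions of time. Transferring observability from a conservative equation to a parabolic one is a classical idea \cite{ervedoza,russell}. Here we need the exact cost of the transfer. Put $m=(1+2\sigma)n$ and
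$$U_\sigma(z)=\int_{-h}^{1+3\sigma}\log\left|\frac{z+a+2\sigma}{z-a}\right|\nu(a)\,da.$$
For $h\leq\sigma$, the density $\nu$ on $(-h,1+3\sigma)$ is bounded in $L^{3/2}$, and it tends in $L^{3/2}$ to $\mu'\mathbf 1_{[0,1]}$ as $\sigma\to0$. By H\"older's inequality, $U_\sigma$ is bounded independently of $\Lambda$, and
\begin{equation}\label{limit}
\lim_{\sigma\to0}\ \limsup_{\Lambda\to\infty}\ \max_{[0,1]}U_\sigma=c_d.
\end{equation}

\begin{lemma}\label{filter}
The function $U_\sigma$ has Lipschitz constant at most $C/h$ on $[0,1+\sigma]$. For $|\xi|\leq\tau/2$ there is $g_\xi\in L^2(0,\infty)$, of norm at most one, such that
$$F_\xi(z)=\int_0^\infty g_\xi(r)e^{-(z+\sigma)r}dr$$
has the following property. For $0\leq a\leq1+\sigma$ and $0\leq l\leq K$,
$$F_\xi^{(l)}(a)=e^{-mU_\sigma(a)}\left(e^{2\pi i\xi\theta(a)}e_l(\xi,a)+\tilde e_l(\xi,a)\right),$$
where
$$e_0=1,\qquad|e_l|+\tau|\partial_\xi e_l|\leq(Cn/h)^l,\qquad|\tilde e_l|\leq s^{-1}(Cn/h)^l.$$
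\end{lemma}

{\it Proof}. Consider the rectangle $-3h/4<\re z<1+3\sigma$, $|\im z|<h/2$. On it $\theta$ is holomorphic and bounded, $\re\theta'\geq c$, and $|\theta'|\leq C/h$. So $\im\theta$ has the sign of $\im z$, and $|\im\theta|\geq c|\im z|$. The distributional Laplacians of $U_\sigma$ and $\pi|\im\theta|$ are the measures $-2\pi\nu\,da$ and $2\pi\nu\,da$ on the real axis. The sum of the two functions is therefore harmonic. It is also bounded and symmetric under conjugation. Hence
$$U_\sigma+\pi|\im\theta|=\re\tilde U$$
for a holomorphic function $\tilde U$ that equals $U_\sigma$ on the real axis. On the smaller rectangle
$$\calR=\{-h/2<\re z<1+2\sigma,\ |\im z|<h/4\}$$
we have $|\tilde U'|\leq C/h$. So $U_\sigma$ has Lipschitz constant at most $C/h$ on $\calR$. Since $m-\tau=\sigma n$, the function $f_\xi=\exp(-m\tilde U+2\pi i\xi\theta)$ satisfies
\begin{equation}\label{fbound}
|f_\xi(z)|\leq e^{-mU_\sigma(z)-cn|\im z|}\qquad(z\in\calR).
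\end{equation}

Define nodes $b_i$ by $\theta(b_i)=i/m$ for the integers $1\leq i\leq m\theta(1+3\sigma)$, and let
$$B(z)=\prod_i\frac{z-b_i}{z+b_i+2\sigma}.$$
This is a Blaschke product for the half-plane $\re z>-\sigma$. The counting function of the nodes differs from $m\theta$ by at most one. Integration by parts gives
\begin{equation}\label{koksma}
\big|\log|B(z)|+mU_\sigma(z)\big|\leq C+2\log(1/|\im z|)\qquad(z\in\calR\setminus\R).
\end{equation}
Also $|B|$ increases with $|\im z|$. Comparing a point where $|\im z|<h/n$ with the point $\re z+ih/n$, we conclude that $|B|\leq s^Ce^{-mU_\sigma}$ on all of $\calR$.

Fix a large integer $N$. Take an almost analytic extension of a cutoff function at scale $h$ (see \cite[Chapter 8]{dimassi}). This is a function $\chi\in C_c^\infty(\calR)$, equal to one within distance $h/8$ of $[0,1+\sigma]$, with $|\bar\partial\chi|\leq C_Nh^{-1}(|\im z|/h)^N$. By (\ref{fbound}), (\ref{koksma}), and (\ref{scales}),
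$$|f_\xi\bar\partial\chi/B|\leq C_Nn^2h^{-1}(nh)^{-N}\leq C_Ns^2h^{N-1}.$$
Let $\Gamma_\xi$ be the convolution of $f_\xi\bar\partial\chi/B$ with $1/(\pi z)$. Then
$$\bar\partial\Gamma_\xi=f_\xi\bar\partial\chi/B,\qquad|\Gamma_\xi(z)|\leq C_Ns^2h^{N-1}/(1+|z|).$$
Consequently
$$F_\xi=\chi f_\xi-B\Gamma_\xi$$
is holomorphic near the closed half-plane $\re z\geq-\sigma$ and is $O(1/|z|)$ at infinity. On the boundary line $|F_\xi|=|\Gamma_\xi|$. For $N$ large enough, the Paley--Wiener theorem gives $g_\xi$ with norm at most one, and
$$|F_\xi(z)-f_\xi(z)|\leq s^{-1}e^{-mU_\sigma(z)}$$
within distance $h/8$ of $[0,1+\sigma]$.

Define $e_l=f_\xi^{(l)}(a)/f_\xi(a)$ and $\tilde e_l=e^{mU_\sigma(a)}(F_\xi-f_\xi)^{(l)}(a)$. The case $l=0$ is now clear. For $1\leq l\leq K$ use the circle $|z-a|=lh/n$, whose radius is less than $h/8$. On it
$$|f_\xi(z)/f_\xi(a)|\leq e^{m(U_\sigma(a)-U_\sigma(z))}\leq e^{Cl},\qquad\tau|\theta(z)-\theta(a)|\leq Cl.$$
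Since $l!\,(n/(lh))^l\leq(n/h)^l$, Cauchy's estimates give the stated bounds. $\square$
\medskip

{\it Proof of Theorem \ref{main}(ii)}. Assume (\ref{frame}). This event does not involve $L$. Let $L\in\calL$, and let $w$ solve (\ref{lin}) with $w(0)=w_0\in W$. Put
$$v_l=e^{-mU_\sigma(A)}Q_lw_0,\qquad v=v_0.$$
By Lemma \ref{filter} and (\ref{scales}), the function $\omega\mapsto mU_\sigma(\omega^2/\Lambda^2)$ has Lipschitz constant at most $Cn/(h\Lambda)\leq Ch$ on the frequencies of $W'$. Lemma \ref{expand}(b) then gives $\|v_l\|\leq(C\Lambda)^l\|v\|$. Moreover,
\begin{equation}\label{unweight}
\|w_0\|\leq\exp\Big(m\max_{[0,1]}U_\sigma\Big)\|v\|.
\end{equation}
In particular, a negligible multiple of $\|w_0\|$ is a negligible multiple of $\|v\|$.

Let $\tilde w(t)=\sum_{l\leq K}t^le^{t\Delta}Q_lw_0$. By Lemma \ref{expand}, $\|\tilde w(t)-w(t)\|_\infty$ is a negligible multiple of $\|w_0\|$ on $[0,t_1]$. By (\ref{poly}), $\|\tilde w(t)\|\leq2e^{\sigma\Lambda^2t/2}\|w_0\|$ for all $t\geq0$. Define
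\begin{equation}\label{two}
\mathcal Y_\xi=\int_0^\infty g_\xi(r)e^{-\sigma r}\tilde w(r/\Lambda^2)\,dr=\sum_{l=0}^K(-\Lambda^{-2})^lF_\xi^{(l)}(A)Q_lw_0.
\end{equation}
In the integral, the part $r>\Lambda^2t_1$ contributes a negligible multiple of $\|w_0\|$. On the rest we replace $\tilde w$ by $w$. The Cauchy--Schwarz inequality at each sensor gives
\begin{equation}\label{above}
\tn{\mathcal Y_\xi}\leq2\Lambda\|y_w\|_Y+o(1)\|v\|.
\end{equation}

For a lower bound we use the sum in (\ref{two}). By Lemma \ref{filter},
$$\mathcal Y_\xi=e^{2\pi i\xi\theta(A)}\big(v+v'(\xi)\big)+v''(\xi),$$
where
$$v'(\xi)=\sum_{l=1}^K(-\Lambda^{-2})^le_l(\xi,A)v_l,\qquad v''(\xi)=\sum_{l=0}^K(-\Lambda^{-2})^l\tilde e_l(\xi,A)v_l.$$
These sums are dominated by geometric series with ratio $Cn/(h\Lambda)\leq Ch$. Hence
$$\|v'(\xi)\|+\tau\|\partial_\xi v'(\xi)\|\leq Ch\|v\|,\qquad\|v''(\xi)\|\leq Cs^{-1}\|v\|.$$
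Write $v'(\xi)=v'(-\tau/2)+\int_{-\tau/2}^{\tau/2}\mathbf 1_{\zeta<\xi}\,\partial_\zeta v'(\zeta)\,d\zeta$. Minkowski's inequality and the upper bound in (\ref{frame}) give
$$\tn{e^{2\pi i\xi\theta(A)}v'(\xi)}\leq Ch\sqrt{p\log s}\,\|v\|.$$
By (\ref{sup}), $\tn{v''(\xi)}\leq C\sqrt{p/s}\,\|v\|$. Both quantities are small compared with the lower bound in (\ref{frame}). Therefore
$$\tn{\mathcal Y_\xi}\geq\frac{\sqrt p}{2\log^2s}\,\|v\|.$$
Together with (\ref{above}), this gives $\|v\|\leq\Lambda\|y_w\|_Y$ for large $\Lambda$. By (\ref{unweight}),
$$\frac1n\log\calI(X,L)\leq(1+2\sigma)\max_{[0,1]}U_\sigma+\frac{\log\Lambda}n.$$
By (\ref{limit}), the right side is at most $c_d+\epsilon_0$ if $\sigma$ is small and $\Lambda$ is large. $\square$

\section{Examples}
\label{sec8}
In all the examples $s$ tends to infinity and $p$ satisfies (\ref{range}).
\medskip

\noindent{\bf Example 1}. For the heat equation, Theorem \ref{main} applies on every $\Omega$ of Section \ref{sec3}. If $d=2$, then $\mu$ is Lebesgue measure and
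$$U(a)=(1+a)\log(1+a)-2a\log a-(1-a)\log(1-a),\qquad U'(a)=\log\frac{1-a^2}{a^2}.$$
The maximum is attained at $a=1/\sqrt2$, and $c_2=2\log(1+\sqrt2)$. On every closed surface and every bounded Lipschitz domain in the plane,
\begin{equation}\label{plane}
\inf_X\calI=(3+2\sqrt2)^{(1+o(1))\,s/p}.
\end{equation}
To leading order, each decimal digit of sensor accuracy pays for $\log10/c_2\approx1.31$ modes per sensor. For $d=3$ a numerical evaluation of the integral gives $c_3\approx2.13$. $\square$
\medskip

\noindent{\bf Example 2}. On a flat torus of dimension $d\geq2$, consider
$$u_t=\Delta u+F(x,u,\nabla u)$$
with $F$ real analytic. This includes reaction-diffusion equations and the scalar Burgers' equation $u_t+uu_{x_1}=\Delta u$. Suppose that the nominal trajectory is real analytic on a neighborhood of $\Omega\times[0,T]$. Solutions depend smoothly on their initial values in high Sobolev spaces, so $\calI=\lim_{\rho\to0}\rho/\epsilon$. The operator $L=F_u+F_{\nabla u}\cdot\nabla$ has analytic coefficients. For some $\alpha>0$, its matrix in the Fourier basis therefore satisfies
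\begin{equation}\label{fourier}
|L_{kk'}(t)|\leq C(1+|k'|)e^{-2\alpha|k-k'|}
\end{equation}
for $t\in[0,T]$ and for complex $|t|<\alpha$. Schur's test gives (\ref{band}). The optimal exponent is thus the same as for the heat equation. $\square$
\medskip

\noindent{\bf Example 3}. On a flat two-dimensional torus, the vorticity of a Navier--Stokes flow satisfies
$$u_t=\Delta u-(\nabla^\perp\Delta^{-1}u)\cdot\nabla u+f.$$
Any positive viscosity is reduced to this case by scaling. Suppose that the sensors measure the vorticity. Here
$$Lw=-(\nabla^\perp\Delta^{-1}u)\cdot\nabla w-(\nabla^\perp\Delta^{-1}w)\cdot\nabla u,$$
and (\ref{fourier}) holds along every real analytic trajectory. If $f$ is analytic and independent of time, solutions are analytic at positive times \cite{foias}, so every later observation window qualifies. The restriction to mean zero is harmless: the upper bound passes to subspaces of $W$, and the lower bound uses only modes with $a_k\geq\sigma$. Hence (\ref{plane}) holds at every fixed Reynolds number. One random network attains it simultaneously for all trajectories that share the constants in (\ref{fourier}). $\square$

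\section{Conclusions}
For the equations considered here, and for $s^{1-1/d+\gamma}\leq p\leq s^{1-\gamma}$, the best first order index of $s$ modes observed by $p$ fixed point sensors is $\exp((c_d+o(1))s/p)$. The exponent is set by the number of modes per sensor and the space dimension. Optimizing the locations, even with full knowledge of the trajectory, improves on random locations by at most a factor $e^{o(s/p)}$.

The theorem takes $\rho\to0$ first and then $s\to\infty$, with the analyticity constants fixed. It does not describe the index at a fixed level $\rho$ for a nonlinear equation, and it is not uniform in the Reynolds number. For $p$ much smaller than $s^{1-1/d}$ the formula fails on the sphere, and we do not know whether it holds for generic geometries.

\end{document}
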